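# The smallest eigenvalue of the Riemannian Hessian in matrix completion at logarithmic rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian solvers for matrix completion are commonly tested on random $n\times n$ matrices of rank $k$, with a number of samples that is a fixed multiple of the dimension of the manifold. We ask how the curvature of the objective at the solution then depends on $n$ and $k$. For $k$ proportional to $\log n$ and every oversampling factor above one, we determine the limit of the smallest eigenvalue of the Riemannian Hessian. It has three phases. For large $k/\log n$ it is the Marchenko–Pastur edge. Below an explicit threshold it is set by rare rows and columns, and solves a large deviation equation. Below a second threshold it is zero. We also count the eigenvalues below the edge and show that their eigenvectors concentrate on few rows and columns.

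## 1 Introduction

Let $A=A_LA_R^T$, where $A_L,A_R\in\mathbb R^{n\times k}$ have independent standard Gaussian entries. Suppose that $A$ is observed on a uniformly random set $\Omega$ of $\lfloor \mathrm{OS}\cdot k(2n-k)\rfloor$ entries, where $\mathrm{OS}>1$ is the oversampling factor. Vandereycken's method LRGeomCG [16] recovers $A$ by solving
$$
\text{minimize } f(X)=\tfrac12\|P_\Omega(X-A)\|_F^2\quad\text{over}\quad \mathcal M_k=\{X:\operatorname{rank}X=k\}
$$
with Riemannian conjugate gradients. The residual vanishes at $A$, so the Riemannian Hessian there is $P_TP_\Omega P_T$, acting on $T=T_A\mathcal M_k$. We put
$$
\mathcal H=\frac nk\operatorname{Hess}f(A),\qquad t=2\,\mathrm{OS}.
$$
A typical row has about $tk$ samples, and the mean of $\mathcal H$ over $\Omega$ is about $tI$.

Table 1 of [16] suggests that OS alone does not determine how hard the problem is. At $\mathrm{OS}=3$ and $k=40$, the mean iteration count rises from 54.5 to 79.1 as $n$ goes from 1000 to 32000. At $n=8000$, it falls from 121 to 66.1 as $k$ goes from 10 to 60. What in the Hessian changes with $n$ and $k$ when the oversampling is fixed? We answer this for the smallest eigenvalue, which controls the slowest direction of convergence and the worst-case sensitivity to noise.

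### 1.1 The main result: three phases

Throughout, $t>2$ is fixed and
$$
n\to\infty,\qquad \frac{\log n}{k}\to\tau\in(0,\infty).
$$
We write w.h.p. for "with probability tending to one".

Let $e_t=(\sqrt t-\sqrt2)^2$, so that $e_t/t=(1-\mathrm{OS}^{-1/2})^2$ is the lower Marchenko–Pastur edge. The equation
$$
z=-\frac1g+\frac t{1+2g}\tag{1.1}
$$
has a positive solution exactly when $z\le e_t$. We denote the smallest one by $g_t(z)$.

For $\delta\ge0$, let $\theta^-_\delta=(\sqrt\delta-1)_+^2$ and $\theta_\delta^+=(\sqrt\delta+1)^2$. Define
$$
J_\delta(\theta)=\int_\theta^{\theta^-_\delta}\frac{\sqrt{(\theta^-_\delta-x)(\theta^+_\delta-x)}}{2x}\,dx\qquad(0<\theta<\theta_\delta^-),
$$
and $J_\delta(\theta)=0$ for all other $\theta>0$. Our rate function is $I_t(z)=I_t(z,g_t(z))$, where
$$
I_t(z,\gamma)=\min_{\delta\ge0,\ s>0}\Big\{\delta\log\frac\delta t-\delta+t+\frac{s-1-\log s}2+J_\delta\big(z(1+s\gamma)\big)\Big\}.\tag{1.2}
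$$
The three parts of (1.2) are the costs for one row to have $\delta k$ samples, to have a factor of squared norm $sk$, and to have an ill-conditioned local least-squares problem.

Proposition 2.3 shows that $I_t$ decreases strictly and continuously on $(0,e_t]$, from $\tau_2$ to $\tau_1$, where
$$
\tau_2=t-1-\log t,\qquad \tau_1=I_t(e_t)>0 .
$$

**Theorem 1.1.** *In probability,*
$$
\lambda_{\min}(\mathcal H)\ \longrightarrow\ z_*=\begin{cases}e_t,&\tau\le\tau_1,\\ I_t^{-1}(\tau),&\tau_1<\tau<\tau_2,\\ 0,&\tau\ge\tau_2.\end{cases}
$$
*Moreover, $\lambda_{\max}(\mathcal H)\le K(t,\tau)$ w.h.p. If $\tau>\tau_2$, then $\mathcal H$ is singular w.h.p.*

The condition number is therefore bounded for every $\mathrm{OS}>1$ and every $\tau<\tau_2$. For a small fixed $\omega>0$, the derivative at $A$ of the Riemannian gradient step of length $\omega n/k$ is $I-\omega\mathcal H$. Its spectral radius tends to $1-\omega z_*$.

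**Theorem 1.2.** *Let $0<z<e_t$ and $I_t(z)<\tau$.*

*(a) The number of eigenvalues of $\mathcal H$ in $[0,z]$ is $n^{1-I_t(z)/\tau+o(1)}$, where the $o(1)$ tends to zero in probability.*

*(b) For every $\eta>0$ there is a $c>0$ for which the following holds w.h.p. Some set of at most $n^{1-I_t(z)/\tau+\eta}$ rows and columns carries a fraction at least $c$ of $\|\xi\|_F^2$, for every $\xi$ in the span of the corresponding eigenvectors.*

In particular, in the middle phase the lowest eigenvector has a fixed fraction of its mass on $n^\eta$ rows and columns, for any $\eta>0$.

### 1.2 Relation to existing results

The standard estimate for $P_TP_\Omega P_T$ is that of Candès and Recht [6]. It gives a bounded condition number when OS is at least a large multiple of $\log n$, and it underlies the analysis of Riemannian methods in [19]. Recent guarantees for incoherent matrices, such as [5, 12], also need OS to grow at least like $\log n$.

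For rank proportional to $n$, Vu, Chunikhina and Raich [18] give a closed-form estimate of the local rate of hard thresholding. Marchenko–Pastur laws for the bulk of related sparse block matrices appear in [8]. Peled and Peleg [14] show that the rigidity of a sparse random graph in high dimension is governed by either its minimum degree or its number of edges. Our $\tau_2$ is such a minimum degree threshold, but rigidity concerns only the rank of the relevant matrix. We know of no earlier determination of the smallest eigenvalue at logarithmic rank.

The closest phenomenon is the appearance of outliers in sparse scalar matrices at degree of order $\log n$, found by Alt, Ducatez and Knowles [2] and by Tikhomirov and Youssef [15]. Our setting differs in three ways. The entries are blocks of growing size. All blocks in a row share one random vector. The operator is also restricted to a subspace defined by a global constraint.

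Our proof adds the samples one at a time in front of a moving barrier. This idea is due to Batson, Spielman and Srivastava [3], and it was used for sharp edges by Chafaï and Tikhomirov [7]. The potential is the trace exponential of [1], and the barrier follows a characteristic line as in [17]. To reach logarithmic rank, we add a lower bound for vectors with small support, obtained by orienting the sampling graph. This bound forces any remaining low eigenvector to be so spread out that it moves almost deterministically.

### 1.3 Outline of the paper

Section 2 writes the Hessian as an operator on a random graph and studies the rate function. Section 3 bounds the spectrum from below, and Section 4 constructs small eigenvalues. Section 5 deduces the theorems and gives numerical values. A known large deviation estimate is reproved in Appendix A.

## 2 The Hessian as an operator on a random graph

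### 2.1 Coordinates

Regard the rows and columns as the $2n$ vertices of a bipartite graph. A *pair* consists of a row and a column. The *mark* $w_i\in\mathbb R^k$ of a vertex $i$ is the corresponding row of $A_L$ or $A_R$, divided by $\sqrt k$. Write $s_i=|w_i|^2$ and $\hat w_i=w_i/|w_i|$.

For $x=(x_i)\in\mathbb R^{2nk}$ with $x_i\in\mathbb R^k$, define $b_{ij}$ by
$$
\langle b_{ij},x\rangle=x_i\cdot w_j+x_j\cdot w_i .
$$
Let $\xi(x)$ be the $n\times n$ matrix with these entries. The subspace $\mathcal X=\{x:\sum_{i\text{ row}}w_ix_i^T=0\}$ has codimension $k^2$, and $\xi$ maps it bijectively onto $T$. On $\mathcal X$, the two terms of $\xi(x)$ are orthogonal in the Frobenius inner product. Since $A_L^TA_L/n$ and $A_R^TA_R/n$ tend to the identity in norm, w.h.p.
$$
\frac kn\sum_{(i,j)}\langle b_{ij},x\rangle^2=(1+o(1))|x|^2\quad\text{uniformly on }\mathcal X.\tag{2.1}
$$
Let $P$ be the orthogonal projector onto $\mathcal X$, and let $a_{ij}=Pb_{ij}$.

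Give each pair an independent exponential arrival time of rate $k/n$. Let $\Omega_\sigma$ be the set of pairs that have arrived by time $\sigma$. Each pair belongs to it independently with probability $p=1-e^{-\sigma k/n}$. Put
$$
L_\sigma=\sum_{(i,j)\in\Omega_\sigma}b_{ij}b_{ij}^T,\qquad H_\sigma=PL_\sigma P\big|_{\mathcal X}.
$$
By (2.1), the eigenvalues of $H_\sigma$ agree with those of $\mathcal H$ for the sample $\Omega_\sigma$, up to factors $1+o(1)$. We work with $\Omega_\sigma$ until Section 5.

When the time is understood, $N(i)$ is the set of neighbours of $i$, and
$$
D_i(Q)=\sum_{j\in N(i)\setminus Q}w_jw_j^T,\qquad D_i=D_i(\emptyset).
$$
We have $\|L_\sigma\|\le2\max_i\|D_i\|$. Binomial and Gaussian tail bounds, together with $\log n=O(k)$, give a constant $K$ such that w.h.p.
$$
s_i\le K,\qquad |N(i)|\le Kk,\qquad\|L_\sigma\|\le K\qquad\text{for all $i$ and all }\sigma\le t+1.\tag{2.2}
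$$

Let $\chi_W$ be the coordinate projector onto a vertex set $W$. The map $I-P$ projects the $n\times k$ matrix of row components onto the range of $A_L$. The projector onto that range has diagonal entries at most $2ks_i/n$. Hence
$$
\|(I-P)\chi_W\|^2\le 2Kk|W|/n.\tag{2.3}
$$

Finally, we set $\ell=\lfloor\sqrt k\rfloor$. The letter $c$ denotes positive constants that are independent of $n$ and may change from line to line.

### 2.2 Wishart matrices

Let $G_d$ be the sum of $ww^T$ over $d$ independent marks. If $d/k\to\delta$, its spectral distribution tends to the Marchenko–Pastur law $\nu_\delta$, whose support starts at $\theta_\delta^-$.

For $\theta<\theta^-_\delta$, let $m_\delta(\theta)=\int(x-\theta)^{-1}d\nu_\delta(x)$. This function increases in $\theta$ and decreases in $\delta$. Its graph is described by
$$
\theta=-\frac1m+\frac\delta{1+m},\qquad m>0,\quad \delta m^2<(1+m)^2 .\tag{2.4}
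$$
For $0<\theta<\theta^-_\delta$, the equation in (2.4) has a second root $\tilde m>m$, and
$$
\theta(\tilde m-m)=\sqrt{(\theta^-_\delta-\theta)(\theta_\delta^+-\theta)}.
$$
Both roots are critical points of $F(x)=\delta\log(1+x)-\log x-\theta x$. It follows that $J_\delta(\theta)=\frac12(F(\tilde m)-F(m))$, and that
$$
\partial_\theta J=-\frac{\tilde m-m}2,\qquad \partial_\delta J=\frac12\log\frac{1+\tilde m}{1+m}.\tag{2.5}
$$
In particular, the minimum in (1.2) is attained with $\delta\le t$ and $s\ge1$.

**Lemma 2.1.** *(a) Let $Y$ have at most $3\ell$ columns, which are uniform unit vectors independent of each other and of $G_d$. Let $\eta>0$. Uniformly for $(d/k,\theta)$ in a compact subset of $\{(\delta,\theta):\theta<\theta^-_\delta\}$, with probability at least $1-e^{-ck}$,*
$$
G_d\succ\theta I\qquad\text{and}\qquad\|Y^T(G_d-\theta I)^{-1}Y-m_{d/k}(\theta)I\|\le\eta .
$$
*The same holds if one column of $Y$ is fixed.*

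*(b) Uniformly for $(d/k,\theta)$ in compact subsets of $[0,\infty)\times(0,\infty)$,*
$$
\mathbb P(\lambda_{\min}(G_d)\le\theta)=\exp(-kJ_{d/k}(\theta)+o(k)).
$$

*Proof.* With probability $1-e^{-ck}$, the spectrum of $G_d$ lies at a fixed distance to the right of $\theta$ [9], and the normalized trace of $(G_d-\theta I)^{-1}$ is close to $m_{d/k}(\theta)$ [10]. Condition on $G_d$, and write the columns of $Y$ as normalized Gaussian vectors. The Hanson–Wright inequality, applied on a net of $e^{O(\ell)}=e^{o(k)}$ directions, gives (a). Rotation invariance allows one column to be fixed. Part (b) is proved in Appendix A. ∎

**Lemma 2.2.** *Fix $\sigma,z>0$, $\gamma\ge0$ and a vertex $i$ of the graph $\Omega_\sigma$. Each of the following events has probability $\exp(-kI_\sigma(z,\gamma)+o(k))$:*

1. *$\lambda_{\min}(D_i(Q))\le z(1+s_i\gamma)$ for some $Q$ with $|Q|\le3\ell$;*
2. *$\lambda_{\min}(D_i)\le z(1+s_i\gamma)$ and $|N(i)|\le(\sigma+1)k$.*

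*Proof.* The variables $|N(i)|/k$ and $s_i$ are independent. They are exponentially tight and satisfy large deviation principles at speed $k$, with the Poisson and chi-square rates in (1.2).

Condition on them and apply Lemma 2.1(b), using that $J$ is continuous. For the upper bound on event 1, there are only $e^{o(k)}$ choices of $Q$ when $|N(i)|=O(k)$. For the lower bound on event 2, restrict $(|N(i)|/k,s_i)$ to a small neighbourhood of a minimizer. Since event 2 implies event 1, both claims follow. ∎

### 2.3 The rate function

**Proposition 2.3.** *Let $0<z\le e_t$ and $g=g_t(z)$. Put*
$$
\zeta(\sigma)=-\frac1g+\frac\sigma{1+2g},\qquad 0\le\sigma\le t,
$$
*so that $\zeta(t)=z$.*

*(a) We have $(1+g)\zeta(\sigma)<\theta^-_\sigma$ and $m_\sigma((1+g)\zeta(\sigma))=g/(1+g)$.*

*(b) If $\zeta(\sigma)>0$, then $I_\sigma(\zeta(\sigma),g)\ge I_t(z)$.*

*(c) The function $I_t(z)$ is jointly continuous and strictly decreasing in $z$. Also $I_t(0+)=\tau_2$ and $I_t(e_t)>0$.*

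*Proof.* (a) The right side of (1.1) is maximal when $g/(1+2g)=(2t)^{-1/2}$, so its smallest root satisfies $g/(1+2g)\le(2t)^{-1/2}$. Thus $m=g/(1+g)$ satisfies $\sigma m^2/(1+m)^2\le\frac12$. Substituting this $m$ in (2.4) gives $\theta=(1+g)\zeta(\sigma)$.

(b) Take a minimizer $(\delta,s)$ for $I_\sigma(\zeta(\sigma),g)$, with $\delta\le\sigma$ and $s\ge1$. For $\sigma\le r\le t$, put
$$
\delta_r=\delta+r-\sigma,\qquad\theta_r=(1+sg)\zeta(r).
$$
The derivative of $\delta_r\log(\delta_r/r)-\delta_r+r$ is $\log(\delta_r/r)+1-\delta_r/r\le0$.

Where $J_{\delta_r}(\theta_r)>0$, part (a) and monotonicity give $m=m_{\delta_r}(\theta_r)\ge g/(1+g)$. By (2.5),
$$
\frac d{dr}J_{\delta_r}(\theta_r)\le\frac{\tilde m-m}2\Big(\frac1{1+m}-\frac{1+sg}{1+2g}\Big)\le0 .
$$
So $(\delta_t,s)$ is a competitor for $I_t(z)$ whose cost is at most $I_\sigma(\zeta(\sigma),g)$.

(c) Continuity holds because the minimizers stay in compact sets. The terms of (1.2) other than $J$ vanish only at $(\delta,s)=(t,1)$. At that point $J>0$ by (a), so $I_t(z)>0$.

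Now increase $z$, which strictly increases $z(1+sg_t(z))$. If $J>0$ at the old minimizer, its cost decreases strictly. Otherwise $J$ now vanishes near that point, and moving towards $(t,1)$ lowers the cost.

As $z\downarrow0$, the $J$ term tends to infinity uniformly for $\delta\ge1+\eta$ and bounded $s$. It vanishes for $\delta\le1$. Hence $I_t(0+)=t-1-\log t$. ∎

## 3 A lower bound on the spectrum

In this section we fix $0<z<e_t$ and $0<\varepsilon<1$, and take $g$ and $\zeta$ from Proposition 2.3. We use twice the following consequence of the Cauchy–Schwarz inequality:
$$
(u+v)^2\ge\frac{u^2}{1+\mu}-\frac{v^2}\mu\qquad(\mu>0).\tag{3.1}
$$

### 3.1 Vectors with small support

Fix a time $\sigma\in[0,t]$, and put
$$
y=\zeta(\sigma)-\varepsilon,\qquad M_i(Q)=\frac{D_i(Q)}{1+s_ig}-yI .
$$
Let $S_\sigma$ be the set of vertices $i$ such that $M_i(Q)\not\succeq0$ for some $Q$ with $|Q|\le3\ell$. This set is empty if $y\le0$. In general, Lemma 2.2 and Proposition 2.3(b) give
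$$
\mathbb E|S_\sigma|\le n\exp(-kI_t(z)+o(k)).\tag{3.2}
$$

**Proposition 3.1.** *W.h.p. there is a set $\mathcal B$ of at most $n^{2-c}$ pairs with the following property. For every $x$ supported on at most $n/k^2$ vertices and every $(i,j)\notin\mathcal B$,*
$$
\langle x,(L_\sigma+z\chi_{S_\sigma}-yI)x\rangle\ge\frac{\langle b_{ij},x\rangle^2}{2g(1+\varepsilon)}\ge0.
$$

*Proof.* For vertices $i,j$ on opposite sides, say that $i$ *accepts* $j$ if
$$
M_i(Q)\succeq\frac1g\sum_{l\in Q}\hat w_l\hat w_l^T\quad\text{whenever } j\in Q\subset N(i)\cup\{j\}\text{ and } |Q|\le3\ell.\tag{3.3}
$$
This event does not depend on whether $(i,j)$ is an edge. We first establish three properties of the random graph.

*Acceptance fails with probability at most $e^{-ck}$, even conditionally on $w_j$.* Outside an event of exponentially small probability, $s_i$ is close to $1$ and $|N(i)\setminus\{j\}|/k$ is close to $\sigma$. Fix $Q$, and let $Y$ have the columns $\hat w_l$, $l\in Q$. These are independent of $M_i(Q)$.

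By Lemma 2.1(a), with probability $1-e^{-ck}$ the matrix $M_i(Q)$ is positive definite and $Y^TM_i(Q)^{-1}Y$ is close to
$$
(1+g)\,m_\sigma((1+g)y)\,I.
$$
This scalar is strictly smaller than $g$ by Proposition 2.3(a), which gives (3.3) for the fixed $Q$. A union bound over the $e^{o(k)}$ sets $Q$ proves the claim.

*W.h.p. every vertex $j$ has at most $\ell$ neighbours that do not accept it.* The probability that some vertex lies on two distinct 4-cycles is $k^{O(1)}/n$. Outside that event, any $\ell+1$ neighbours of $j$ include $\ell$ neighbours $i$ whose sets $N(i)\setminus\{j\}$ are disjoint.

Given $w_j$ and disjoint such sets, the failures are independent, and each has a probability that depends only on the size of its set. The sizes themselves are independent. So the expected number of these configurations is at most $2n(np\,e^{-ck})^\ell$, which tends to zero.

*W.h.p. every set of $m\le n/k^2$ vertices spans at most $\ell m$ edges.* Since $p\le tk/n$, the failure probability is at most
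$$
\sum_{1\le m\le n/k^2}\Big[\frac{2en}m\Big(\frac{emp}\ell\Big)^{\ell}\Big]^m=o(1).
$$

Let $\mathcal B$ consist of the edges, the pairs in which one vertex does not accept the other, and the pairs with $\max(s_i,s_j)>1+\varepsilon$. Markov's inequality gives $|\mathcal B|\le n^{2-c}$ w.h.p.

Now let $W$ be the support of $x$. By the third property and Hakimi's theorem [11], the edges inside $W$ can be oriented so that every vertex has at most $\ell$ outgoing edges. We call the head of an edge a *parent* of its tail, and the tail a *child* of its head.

Consider an edge with child $h$ and parent $l$. If $h$ does not accept $l$, discard its nonnegative contribution to $\langle x,L_\sigma x\rangle$. Otherwise apply (3.1) with $\mu=s_lg$:
$$
\langle b_{hl},x\rangle^2\ge\frac{(x_l\cdot w_h)^2}{1+s_lg}-\frac{(x_h\cdot\hat w_l)^2}g .
$$
An edge from $l\in W$ to $h\notin W$ contributes $(x_l\cdot w_h)^2$, which is at least the first term on the right.

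For $h\in W$, let $Q_h$ consist of the parents of $h$ and of the children that do not accept $h$. Then $|Q_h|\le2\ell$. Let $R_h\subset Q_h$ be the set of parents that $h$ accepts. Collecting terms gives
$$
\langle x,(L_\sigma-yI)x\rangle\ge\sum_{h\in W}x_h^T\Big(M_h(Q_h)-\frac1g\sum_{l\in R_h}\hat w_l\hat w_l^T\Big)x_h .
$$
If $R_h\neq\emptyset$, the summand is nonnegative by (3.3). If $R_h=\emptyset$, it is nonnegative unless $h\in S_\sigma$, and in that case it is at least $-z|x_h|^2$.

Finally, let $(i,j)\notin\mathcal B$. Since this pair is not an edge, (3.3) with $Q=Q_i\cup\{j\}$ shows that the summand at $i$ is at least $(x_i\cdot\hat w_j)^2/g$. The same holds with $i$ and $j$ exchanged. It remains to use
$$
\langle b_{ij},x\rangle^2\le(s_i+s_j)\big[(x_i\cdot\hat w_j)^2+(x_j\cdot\hat w_i)^2\big].\qquad∎
$$

### 3.2 The low spectral subspace

Choose a fixed grid $0=\sigma_0<\dots<\sigma_M=t$ of mesh at most $\varepsilon$. At time $\sigma$, let $\sigma_h$ be the last grid point not exceeding $\sigma$. Put
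$$
y=\zeta(\sigma_h)-\varepsilon,\qquad S(\sigma)=S_{\sigma_0}\cup\dots\cup S_{\sigma_h},
$$
$$
\widetilde L_\sigma=L_\sigma+z\chi_{S(\sigma)},\qquad\widetilde H_\sigma=P\widetilde L_\sigma P\big|_{\mathcal X}.
$$
These operators increase with $\sigma$, and they depend only on the marks and on the arrivals up to time $\sigma$. Enlarge $K$ so that $\|\widetilde L_\sigma\|\le K$ and $K\ge z+1$.

Let $\Pi$ be the spectral projector of $\widetilde H_\sigma$ for $(-\infty,y-\varepsilon]$. For a pair $(i,j)$, write
$$
a'=\Pi a_{ij},\qquad a''=a_{ij}-a'.
$$
Set $\mu=2g(1+\varepsilon)+\varepsilon$.

**Proposition 3.2.** *W.h.p., for every $\sigma\in[0,t]$ there is a set $\mathcal G$ of pairs outside $\Omega_\sigma$ such that:*

1. *$|a'|^2\le k^{-3}$ for all pairs in $\mathcal G$;*
2. *$\widetilde H_\sigma-\mu^{-1}a''a''^T\succeq(y-2\varepsilon)I$ on $\mathcal X\cap\ker\Pi$, for all pairs in $\mathcal G$;*
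3. *$\frac kn\sum_{\mathcal G}a'a'^T\succeq(1-\varepsilon)\Pi$.*

*Proof.* Assume (2.1)–(2.3), and assume the conclusion of Proposition 3.1 at all grid points. By monotonicity, the inequality obtained at time $\sigma_h$ also holds for $\widetilde L_\sigma$. Let $\mathcal G$ be the complement of $\mathcal B\cup\Omega_t$, where $\mathcal B$ is the set for time $\sigma_h$. At most $n^{2-c}$ pairs are excluded.

Fix $c'>0$, and let $x$ be a unit vector supported on a set $W$ with $|W|\le n^{1-c'}$. Let $r=\lceil\log^2k\rceil$, and let $W'$ be the set of vertices within distance $r$ of $W$. Then $|W'|\le n^{1-c'+o(1)}$. So the restriction $L'$ of $\widetilde L_\sigma$ to the coordinates in $W'$ has its spectrum in $[y,K]$.

For $d\le r$ we have $\widetilde L_\sigma^dx=L'^dx$. Induction with (2.3) gives
$$
|\widetilde H_\sigma^dPx-L'^dx|\le(d+1)K^dn^{-c'/3}.\tag{3.4}
$$
The polynomial
$$
\varphi(\lambda)=\Big(\frac{K-\lambda}{K-y+\varepsilon}\Big)^r
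$$
is at least $1$ for $\lambda\le y-\varepsilon$. It lies between $0$ and $e^{-cr}$ on $[y,K]$, and its coefficients are $e^{O(r)}=n^{o(1)}$. Therefore
$$
|\Pi Px|\le|\varphi(\widetilde H_\sigma)Px|\le e^{-cr}+n^{-c'/3+o(1)}\le k^{-3}.\tag{3.5}
$$
Taking $x=b_{ij}/|b_{ij}|$ and using $|b_{ij}|^2\le2K$ proves property 1.

For property 2, let $W=\{i,j\}$. Proposition 3.1 implies
$$
\langle b_{ij},(L'-y+2\varepsilon)^{-1}b_{ij}\rangle\le2g(1+\varepsilon).
$$
Choose a polynomial $\psi$ within $\varepsilon/(5K)$ of $(\lambda-y+2\varepsilon)^{-1}$ on $[y-\varepsilon,K]$. It can be chosen independently of $n$, since $y$ takes finitely many values. By property 1 and (3.4),
$$
\langle a'',\psi(\widetilde H_\sigma)a''\rangle=\langle b_{ij},\psi(L')b_{ij}\rangle+o(1).
$$
Hence $\langle a'',(\widetilde H_\sigma-y+2\varepsilon)^{-1}a''\rangle\le\mu$, with the inverse taken on $\mathcal X\cap\ker\Pi$. This is property 2.

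For property 3, let $W$ be the set of vertices that lie in more than $n^{1-c/2}$ excluded pairs. Then $|W|\le2n^{1-c/2}$. By (3.5), every unit vector $x$ in the range of $\Pi$ has $|\chi_Wx|\le k^{-3}$. Since $\langle b_{ij},x\rangle^2\le2K(|x_i|^2+|x_j|^2)$, we get
$$
\frac kn\sum_{(i,j)\notin\mathcal G}\langle b_{ij},x\rangle^2\le2Kk\big(|\chi_Wx|^2+n^{-c/2}\big)=o(1).
$$
Subtract this from (2.1). ∎

### 3.3 The barrier

**Proposition 3.3.** *There is a constant $C=C(t,z)$ such that w.h.p.*
$$
\langle x,L_tx\rangle+z|\chi_Sx|^2\ge(z-C\varepsilon)|x|^2\qquad\text{for all }x\in\mathcal X.
$$
*Here $S=S(t)$ satisfies $\mathbb E|S|\le n^{1-I_t(z)/\tau+o(1)}$.*

*Proof.* The bound on $|S|$ follows from (3.2). Put $q=k^2$ and $\gamma=1/(1+\mu)$, and define
$$
\beta(\sigma)=-\frac1g-5\varepsilon+(1-\varepsilon)^2\gamma\sigma,\qquad
\Phi_\sigma=\operatorname{tr}\exp\big(-q(\widetilde H_\sigma-\beta(\sigma))\big).
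$$
Then $\beta(\sigma)\le\zeta(\sigma)-5\varepsilon\le y-3\varepsilon$, and $\beta(t)\ge z-C\varepsilon$.

Let $\sigma_*$ be the first time at which no set $\mathcal G$ has the properties in Proposition 3.2. This is a stopping time, and w.h.p. it does not occur in $[0,t]$.

Consider a time before $\sigma_*$. Write $E=\Pi\exp(-q(\widetilde H_\sigma-\beta))$, so that
$$
\operatorname{tr}E\le\Phi_\sigma\le\operatorname{tr}E+2nke^{-q\varepsilon}.
$$
Suppose that a pair in $\mathcal G$ arrives. By (3.1),
$$
\widetilde H_\sigma+a_{ij}a_{ij}^T\succeq\widetilde H_\sigma+\gamma a'a'^T-\mu^{-1}a''a''^T .
$$
The right side is block diagonal with respect to $\Pi$. Its block on $\ker\Pi$ is at least $(\beta+\varepsilon)I$, by property 2.

On the range of $\Pi$, we use the Golden–Thompson inequality. Property 1 gives $q\gamma|a'|^2\le1/k$, and so
$$
\exp(-q\gamma a'a'^T)\preceq I-(1-\varepsilon)q\gamma a'a'^T.
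$$
The trace exponential is monotone in the semidefinite order. Hence the jump of $\Phi$ is at most
$$
-(1-\varepsilon)q\gamma\langle a',Ea'\rangle+2nke^{-q\varepsilon}.
$$
Other arrivals, and enlargements of $S(\sigma)$, do not increase $\Phi$.

Each pair in $\mathcal G$ arrives at rate $k/n$. By property 3, the drift of $\Phi$ is at most
$$
q\beta'\Phi_\sigma-(1-\varepsilon)^2q\gamma\operatorname{tr}E+2n^2k^2e^{-q\varepsilon}\le n^3e^{-q\varepsilon}.
$$
Also $\Phi_0\le2nke^{-q/g}$. Dynkin's formula now gives
$$
\mathbb E\,\Phi_{t\wedge\sigma_*}\le2nke^{-k^2/g}+tn^3e^{-\varepsilon k^2}\to0 .
$$
Thus $\Phi_t<1$ w.h.p., which implies $\widetilde H_t\succ\beta(t)I$. ∎

## 4 Small eigenvalues from single rows

We now construct test vectors with the Schur complement recursion on a tree.

**Proposition 4.1.** *Let $\mathcal N(z)$ be the number of eigenvalues of $H_t$ in $[0,z]$, and let $\eta>0$. Then, w.h.p.:*

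- *if $z>e_t$, we have $\mathcal N(z)\ge n^{1-\eta}$;*
- *if $0<z<e_t$ and $I_t(z)<\tau$, we have $\mathcal N(z)\ge n^{1-I_t(z)/\tau-\eta}$.*

*Proof.* Since $e_t<\theta_t^-$ and $\mathcal N$ is nondecreasing, we may assume that $z<\theta^-_t$.

*The recursion.* Consider a Galton–Watson tree with $\mathrm{Bin}(n,p)$ offspring and independent marks, where $p=1-e^{-tk/n}$. In the tree, $D_i$ denotes the sum of $w_lw_l^T$ over the children $l$ of $i$. For a finitely supported $x$ on the subtree of $i$, let
$$
\mathcal Q_i(x)=\sum\langle b_{hl},x\rangle^2-z|x|^2,
$$
where the sum runs over all edges of that subtree.

Call a vertex $i$ with parent $j$ *$(\gamma,R)$-soft* if some $x$, supported within $R$ generations of $i$, satisfies
$$
x_i\cdot\hat w_j=1,\qquad\mathcal Q_i(x)\le1/\gamma.
$$
Every vertex is $(0,R)$-soft. By rotation invariance, the probability of being soft does not depend on $w_j$.

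Suppose that all children of $i$ are $(\gamma,R)$-soft. Set $x_i=v$, and put a multiple of the witnessing vector on each child's subtree. For $\gamma>0$,
$$
\min_\lambda\big[(u+\lambda\sqrt{s_i})^2+\lambda^2/\gamma\big]=\frac{u^2}{1+s_i\gamma},
$$
and for $\gamma=0$ we take $\lambda=0$. So every $v\in\mathbb R^k$ has an extension $x$, supported within $R+1$ generations, with
$$
\mathcal Q_i(x)\le v^TMv,\qquad M=\frac{D_i}{1+s_i\gamma}-zI.\tag{4.1}
$$

Let $\Gamma$ be the set of $\gamma\ge0$ for which there are $R$ and $c>0$ such that, for large $n$, a vertex is $(\gamma,R)$-soft with probability at least $1-e^{-ck}$. This is an interval containing $0$. For $z(1+\gamma)\le\theta_t^-$, define the continuous function
$$
\phi(\gamma)=(1+\gamma)\,m_t(z(1+\gamma)).
$$

Suppose that $\gamma\in\Gamma$, $z(1+\gamma)<\theta^-_t$ and $\gamma'<\phi(\gamma)$. With probability $1-e^{-ck}$, all children of $i$ are soft. By Lemma 2.1(a), with the same probability we also have $M\succ0$ and $\hat w_j^TM^{-1}\hat w_j\ge\gamma'$. Taking
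$$
v=\frac{M^{-1}\hat w_j}{\hat w_j^TM^{-1}\hat w_j}
$$
in (4.1) shows that $\gamma'\in\Gamma$.

Let $\gamma^*=\sup\Gamma$. It follows that either $z(1+\gamma^*)>\theta_t^-$ or $\phi(\gamma^*)\le\gamma^*$. In the second case $\phi$ has a fixed point in $(0,\gamma^*]$, because $\phi(0)>0$. By (2.4), every fixed point solves (1.1). We draw two conclusions.

- If $z>e_t$, then (1.1) has no positive solution. So some $\gamma\in\Gamma$ has $z(1+\gamma)>\theta_t^-$, and then $I_t(z,\gamma)=0$.
- If $z<e_t$, both alternatives give $\gamma^*\ge g_t(z)$, the first by Proposition 2.3(a). So there are $\gamma\in\Gamma$ with $I_t(z,\gamma)$ arbitrarily close to $I_t(z)$.

Fix such a $\gamma$, with $I:=I_t(z,\gamma)<\tau$, and fix a corresponding $R$.

*Counting rows.* For a row $i$ of $\Omega_t$, let $\mathcal E_i$ be event 2 of Lemma 2.2. Its probability is $\pi=e^{-kI+o(k)}$.

For distinct rows, the probability that both events occur with disjoint neighbourhoods is at most $\pi^2$. The probability that both occur with intersecting neighbourhoods is $O(\pi k^2/n)$. The number of rows with $\mathcal E_i$ therefore has mean $n\pi\ge e^{ck}$ and variance $O(k^2n\pi)$. Hence it is $(1+o(1))n\pi$ w.h.p.

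Condition on $N(i)$ and on the marks of $i$ and its neighbours, and assume $\mathcal E_i$. Breadth-first exploration couples the ball of radius $R+2$ around $i$ with the Galton–Watson tree. The coupling fails with probability $k^{O(1)}/n$.

In the tree, suppose that $\mathcal E_i$ holds and that a child $l$ is not soft. Removing $w_lw_l^T$ can only lower $D_i$, so $\lambda_{\min}(D_i(\{l\}))\le z(1+s_i\gamma)$. Given $w_i$ and the number of children, this inequality is independent of the softness of $l$. By Lemma 2.2, the probability that $\mathcal E_i$ holds and some child is not soft is at most
$$
(t+1)k\,e^{-ck}e^{-kI+o(k)}=o(\pi).
$$

By Markov's inequality and (4.1), w.h.p. at least $n\pi/2$ rows have a nonzero vector $x$, supported within distance $R+1$ of the row, with $\langle x,L_tx\rangle\le z|x|^2$.

Using (2.2), select $n\pi/k^{O(1)}$ of these rows at mutual distances greater than $2R+3$. Their vectors are orthogonal both for the standard inner product and for the form $L_t$. The same inequality therefore holds on their span. Intersecting this span with $\mathcal X$ loses at most $k^2$ dimensions, and the min–max principle completes the proof. ∎

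## 5 The phase diagram

### 5.1 Proofs of the theorems

Let $\Omega$ consist of the first $\lfloor\mathrm{OS}\cdot k(2n-k)\rfloor$ arrivals. It has the required uniform distribution. For fixed $t'<t<t''$, w.h.p.
$$
\Omega_{t'}\subset\Omega\subset\Omega_{t''}.
$$
The eigenvalues are monotone in the sampling set, and both $e_t$ and $I_t(z)$ are continuous. We may therefore apply Section 3 at time $t'$ and Section 4 at time $t''$, and then let $t'$ and $t''$ tend to $t$.

*Proof of Theorem 1.1.* If $0<z<z_*$, then $z<e_t$ and $I_t(z)>\tau$. The set $S$ in Proposition 3.3 is then empty w.h.p. Since $\varepsilon$ is arbitrary, $\lambda_{\min}(\mathcal H)\ge z_*-o(1)$ in probability.

If $z>z_*$ and $z\neq e_t$, then either $z>e_t$ or $I_t(z)<\tau$. Proposition 4.1 gives the matching upper bound. The bound on $\lambda_{\max}$ follows from (2.2).

Finally, suppose that $\tau>\tau_2$. The row degrees in $\Omega_{t''}$ are independent. Each is less than $k$ with probability
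$$
\exp\big(-k(t''-1-\log t'')+o(k)\big).
$$
For $t''$ close to $t$, some row $i$ thus has fewer than $k$ samples w.h.p. Choose $v\ne0$ orthogonal to the marks of its neighbours. The matrix with $i$th row $v^TA_R^T$ and all other rows zero lies in $T$ and vanishes on $\Omega$. ∎

*Proof of Theorem 1.2.* The lower bound in (a) follows from Proposition 4.1.

For the rest, we may assume $\eta<I_t(z)/\tau$. Apply Proposition 3.3 at a level $z'$ slightly above $z$, with $\varepsilon$ sufficiently small. W.h.p. this gives a set $S$ with
$$
|S|\le n^{1-I_t(z)/\tau+\eta}.
$$
Moreover, $|\chi_Sx|^2\ge c|x|^2$ whenever $x\in\mathcal X$ and the Rayleigh quotient of $\mathcal H$ at $\xi(x)$ is at most $z$. In particular, $\chi_S$ is injective on the corresponding spectral subspace. Its dimension is therefore at most $k|S|$, which proves (a).

For $i\in S$, the row or column of $\xi(x)$ indexed by $i$ is
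$$
(x_i\cdot w_j)_j+(x_j\cdot w_i)_j .
$$
The first term has squared norm $(1+o(1))(n/k)|x_i|^2$. The squared norms of the second terms, summed over $S$, are at most $K|S||x|^2=o(n/k)|x|^2$. Each entry of $\xi(x)$ is counted at most twice, so (b) follows from (2.1). ∎

### 5.2 Numerical values

For $\mathrm{OS}=3$, evaluating (1.2) gives $\tau_1\approx0.0134$ and $\tau_2\approx3.21$. Some rounded values of the limit are listed below. They come from the formula, not from simulations.

| $k/\log n$ | $\ge75$ | 9.0 | 5.3 | 2.9 | 1.4 | $\le0.31$ |
|---|---|---|---|---|---|---|
| $z_*$ | 1.07 | 0.94 | 0.83 | 0.67 | 0.42 | 0 |

The Marchenko–Pastur value is reached only at a rank about 240 times larger than the one at which the Hessian becomes invertible. The experiments in Table 1 of [16] have $k/\log n$ between 1.1 and 6.7, so their parameters all lie in the middle phase. In that table the iteration counts increase with $n$ and decrease with $k$, which is consistent with the behaviour of $z_*$.

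## 6 Conclusions

At fixed oversampling and logarithmic rank, the smallest eigenvalue of the Riemannian Hessian converges to an explicit function of OS and $k/\log n$. Over a wide range of ranks, it is determined by rare rows and columns and lies strictly below the Marchenko–Pastur edge. It remains positive all the way down to the minimum degree threshold.

For the largest eigenvalue we have proved only a constant bound. The proof of Proposition 3.1 discards unfavourable samples, and this is not allowed in an upper bound. The exact limit of the condition number therefore remains open. Our results concern the Hessian at the solution and do not address convergence from a random starting point.

## Appendix A: Proof of Lemma 2.1(b)

The formula is known; see [13]. We follow the standard argument of [4]. By compactness, continuity of $J$ and monotonicity in $\theta$, it suffices to treat a fixed $\theta$ and a sequence with $d/k\to\delta$.

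We have $\lambda_{\min}(G_d)\to\theta^-_\delta$ in probability. This settles the cases $\delta\le1$ and $\theta>\theta^-_\delta$. The case $\theta=\theta_\delta^-$ follows by monotonicity from the remaining one, so assume $\delta>1$ and $\theta<\theta^-_\delta$.

By the joint eigenvalue density, $\lambda_{\min}(G_d)$ has density
$$
C_k\,u^{(d-k-1)/2}e^{-ku/2}R_k(u),\qquad R_k(u)=\mathbb E\big[\det(G'-uI)\,\mathbf 1_{G'\succ uI}\big].
$$
Here $G'$ is a Wishart matrix of size $k-1$, with $d-1$ terms and entry variance $1/k$. The function $R_k$ is nonincreasing. For $0\le u<\theta_\delta^-$, we claim that
$$
k^{-1}\log R_k(u)\to\int\log(x-u)\,d\nu_\delta(x).\tag{A.1}
$$

The lower bound follows from convergence of the spectral distribution and of the extreme eigenvalues. For the upper bound, take $0<\eta<\theta_\delta^--u$ and bound the integrand defining $R_k(u)$ by
$$
\exp\sum_j\log\max(\lambda_j(G')-u,\eta).
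$$
The sum is a Lipschitz function of the underlying standard Gaussian entries, with a constant independent of $k$. Gaussian concentration bounds the expectation of its exponential by the exponential of its mean plus $O(1)$. This proves (A.1), locally uniformly by monotonicity.

On $(0,\theta^-_\delta)$, the density is therefore $C_k\exp(-kV(u)+o(k))$, where
$$
V(u)=\frac u2-\frac{\delta-1}2\log u-\int\log(x-u)\,d\nu_\delta(x).
$$
Since $m+\tilde m=(\delta-1-u)/u$, we have $V'=-(\tilde m-m)/2$. By (2.5), $V=J_\delta+V(\theta_\delta^-)$.

Integrating the density just below $\theta^-_\delta$ gives $\limsup k^{-1}\log C_k\le V(\theta_\delta^-)$. Every neighbourhood of $\theta_\delta^-$ has probability tending to one, and $R_k$ is nonincreasing. This gives the reverse inequality for the lower limit.

Finally, the bound $R_k(u)\le R_k(0)$ shows that a sufficiently short interval at zero is exponentially negligible. Integrating the density up to $\theta$ proves the claim. ∎

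## References

1. R. Ahlswede and A. Winter, *Strong converse for identification via quantum channels*, IEEE Trans. Inform. Theory, 48 (2002).
2. J. Alt, R. Ducatez, and A. Knowles, *Extremal eigenvalues of critical Erdős–Rényi graphs*, Ann. Probab., 49 (2021).
3. J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012).
4. G. Ben Arous, A. Dembo, and A. Guionnet, *Aging of spherical spin glasses*, Probab. Theory Related Fields, 120 (2001).
5. J.-F. Cai, X. Lu, and J. You, *Near-optimal nonconvex matrix completion*, arXiv:2609.17048.
6. E. J. Candès and B. Recht, *Exact matrix completion via convex optimization*, Found. Comput. Math., 9 (2009).
7. D. Chafaï and K. Tikhomirov, *On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence*, Probab. Theory Related Fields, 170 (2018).
8. G. M. Cicuta, J. Krausser, R. Milkus, and A. Zaccone, *Unifying model for random matrix theory in arbitrary space dimensions*, Phys. Rev. E, 97 (2018).
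9. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces I, 2001.
10. A. Guionnet and O. Zeitouni, *Concentration of the spectral measure for large matrices*, Electron. Commun. Probab., 5 (2000).
11. S. L. Hakimi, *On the degrees of the vertices of a directed graph*, J. Franklin Inst., 279 (1965).
12. E. Hariri, *Optimal matrix completion*, arXiv:2611.40571.
13. E. Katzav and I. Pérez Castillo, *Large deviations of the smallest eigenvalue of the Wishart–Laguerre ensemble*, Phys. Rev. E, 82 (2010).
14. Y. Peled and N. Peleg, *On the rigidity of random graphs in high-dimensional spaces*, preprint, 2024.
15. K. Tikhomirov and P. Youssef, *Outliers in spectrum of sparse Wigner matrices*, Random Structures Algorithms, 58 (2021).
16. B. Vandereycken, *Low-rank matrix completion by Riemannian optimization—extended version*, arXiv:1209.3834.
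17. P. von Soosten and S. Warzel, *Random characteristics for Wigner matrices*, Electron. Commun. Probab., 24 (2019).
18. T. Vu, E. Chunikhina, and R. Raich, *On asymptotic linear convergence rate of iterative hard thresholding for matrix completion*, arXiv:2112.14733.
19. K. Wei, J.-F. Cai, T. F. Chan, and S. Leung, *Guarantees of Riemannian optimization for low rank matrix completion*, arXiv:1603.06610.
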